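# EMPIRICAL ESTIMATES IN CONVEX STOCHASTIC PROGRAMS: PARETO TAILS AND DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of a stochastic program is usually estimated by solving the program for an empirical distribution. We show that, for a convex program and an arbitrary sample, this estimate converges in probability at least as fast as the sample mean at the worst fixed decision. The constants depend only on the number of decision variables. For convex objectives that are Lipschitz in the random vector, we deduce the minimax exponent under Pareto tails of any index $\alpha>1$ and a polynomial bound on the dependence of pairs of observations. We also find the worst-case exponent of the empirical estimate without convexity. It shows that a theorem of Kaňková fails as stated when the random vector has three or more components.

**Keywords.** Stochastic optimization, empirical estimates, convexity, dependent samples, Pareto tails, minimax rate.

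JEL Classification: C44. AMS Classification: 90C15, 60E15.

## 1 Introduction

Economic decisions often rest on data that are both heavy tailed and dependent. We study how accurately such data determine the optimal value of a one-stage problem.

Let $\xi=(\xi_1,\dots,\xi_s)$ be a random vector with distribution function $F$ and law $P_F$. Let $X\subset R^n$ be nonempty, and let $g_0(x,z)$ be real valued on $X\times R^s$ and Borel in $z$. The problem is:

Find
$$\varphi(F)=\inf\{\mathsf E_Fg_0(x,\xi)\mid x\in X\}.\tag{1}$$

Observations $\xi^1,\dots,\xi^N$ with empirical distribution function $F^N$ lead to its empirical counterpart:

Find
$$\varphi(F^N)=\inf\{\mathsf E_{F^N}g_0(x,\xi)\mid x\in X\}.\tag{2}$$

The solution sets are $\mathcal X(F)$ and $\mathcal X(F^N)$. We write
$$d(x)=\mathsf E_Fg_0(x,\xi)-\varphi(F),\qquad \Delta_N(x)=\mathsf E_{F^N}g_0(x,\xi)-\mathsf E_Fg_0(x,\xi).$$

Kaňková [11, Theorem 2] considers independent data whose marginal densities have Pareto tails of index $\alpha$. The set $X$ is compact, and $g_0$ is uniformly continuous and Lipschitz in $z$. The theorem asserts that
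$$P\{N^\beta|\varphi(F^N)-\varphi(F)|>t\}\longrightarrow0\quad\text{for every }t>0,\tag{3}$$
under inequalities that amount to $0<\beta<1/2-1/\alpha$. This approach is continued in [12].

For independent data, the Wasserstein bounds of [7] (see also [5]) give (3) for $\beta<\min\{1/2,\,1-1/\alpha,\,1/s\}$. We shall see that the term $1/s$, which is absent from [11], cannot be omitted under the hypotheses of that paper.

Bounds free of $s$ can be obtained from quantitative regularity in $x$ or from moment bounds on subgradients; see [8], [10], [15], [16]. For dependent data, the uniform laws of [1] and [3] require entropy bounds and mixing between the whole past and the whole future. Conditions on pairs of observations suffice for the Wasserstein bounds of [4] (where $s=1$) and [7], but Wasserstein bounds deteriorate as $s$ grows.

Our main result, Theorem 1, assumes convexity in $x$ and nothing about the sample. It implies
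$$P\{|\varphi(F^N)-\varphi(F)|>t\}\le 6(n+1)\,\sup_{x\in X}P\Big\{|\Delta_N(x)|>\frac{t}{2n+1}\Big\}.\tag{4}$$
The supremum stands outside the probability. Neither compactness nor a modulus of continuity in $x$ is needed.

Suppose in addition that $g_0$ is Lipschitz in $z$, that the observations have a common distribution with tail index $\alpha>1$, and that the dependence between $\xi^i$ and $\xi^j$ is $O(|i-j|^{-\theta})$. Theorem 2 then gives (3) for every $\beta<\beta^*$, where
$$\beta^*=\min\Big\{\frac12,\kappa\Big\},\qquad \kappa=\gamma\Big(1-\frac1\alpha\Big),\qquad \gamma=\frac{\theta}{\max\{2,\theta+1\}}.\tag{5}$$
No estimator has a better worst-case exponent. Theorem 3 treats objectives without convexity. Theorem 4 gives an expansion of the error and a rate for solutions, under further conditions at the optimum.

Inequality (4) is a quantitative relative of the classical convexity lemma (see [9]). The closest earlier result known to me comes from bandit optimization. Bubeck and Eldan [2] construct a measure under which two convex Lipschitz functions with different minima must visibly differ. Lattimore [13] sharpened their consequences for bandit problems by using measures on level sets. Proposition 1 follows the idea of such a measure, with a different construction and a stronger bound than that of [2].

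## 2 Auxiliary Assertions

### 2.1 Stability

For $\lambda\in(0,1)$ put
$$K(n,\lambda)=2(n+1)\Big(\frac{1+\lambda}{1-\lambda}\Big)^n .$$

**Proposition 1.** Let $X\subset R^n$ be nonempty, bounded, open and convex, and let $\Phi:X\to R$ be convex with $\inf_X\Phi>0$. There is a probability density $w$ on $X$ with the following property. If

1. $H:X\to R$ is convex,
2. $H(y)\le0$ for some $y\in X$,

then, for every $\lambda\in(0,1)$,
$$\int_{\{|H-\Phi|>\lambda\Phi\}}w(x)\,dx\ \ge\ \frac1{K(n,\lambda)}.$$

**Proof.** The function $\Phi$ is locally Lipschitz and differentiable almost everywhere. For $y\in X$ and almost every $x\in X$ define
$$p_y(x)=\frac{\Phi(x)+\langle\nabla\Phi(x),y-x\rangle}{\Phi(x)^{n+1}} .$$

*Step 1: integration along rays.* Fix $y\in X$ and a unit vector $u$. Let $[0,r_1)$ be the set of $r\ge0$ with $y+ru\in X$, and put
$$\psi(r)=\Phi(y+ru),\qquad v(r)=\Big(\frac r{\psi(r)}\Big)^n .$$
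The function $v$ is locally Lipschitz, $v(0)=0$, and $0\le v\le(\operatorname{diam}X/\inf\Phi)^n$. For almost every $u$ we have, for almost every $r$,
$$v'(r)=nr^{n-1}\,\frac{\psi(r)-r\psi'(r)}{\psi(r)^{n+1}}=nr^{n-1}p_y(y+ru).\tag{6}$$

Take $\psi'$ to be the right derivative. By convexity $\psi(r)-r\psi'(r)$ is nonincreasing, and it is positive for small $r$. Hence there is $r_0\in(0,r_1]$ such that $v$ increases on $(0,r_0)$ to a limit $V(u)>0$ and is nonincreasing on $(r_0,r_1)$. Since $v\ge 0$,
$$\int_0^{r_1}(v')^+dr=V(u),\qquad \int_0^{r_1}(v')^-dr\le V(u).$$
Polar coordinates centred at $y$ and (6) now give
$$0<\|p_y\|_{L^1}\le2\int_Xp_y^+\,dx=\frac2n\int_{S^{n-1}}V(u)\,du<\infty.\tag{7}$$

*Step 2: choice of $w$.* The map $y\mapsto p_y$ is affine. So the functions $p_y$, $y\in X$, span a subspace of $L^1(X)$ of dimension $m\le n+1$. By Auerbach's lemma, this subspace has a basis $e_1,\dots,e_m$ of unit vectors whose coordinate functionals have norm one. Put $w=m^{-1}\sum_k|e_k|$. This is a probability density depending only on $\Phi$ and $X$. For every $y\in X$,
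$$|p_y|\le(n+1)\,\|p_y\|_{L^1}\,w\quad\text{almost everywhere}.\tag{8}$$

*Step 3: comparison of $H$ and $\Phi$.* Let $H(y)\le0$, and set
$$B=\{|H-\Phi|>\lambda\Phi\},\qquad q=\Big(\frac{1-\lambda}{1+\lambda}\Big)^n .$$
On a ray from $y$, let $J=\{r\in(0,r_0):y+ru\notin B\}$. Since $H$ is convex and $H(y)\le0$, the quotient $H(y+ru)/r$ is nondecreasing. Thus, for $r<r'$ in $J$,
$$(1-\lambda)\frac{\psi(r)}r\le\frac{H(y+ru)}r\le\frac{H(y+r'u)}{r'}\le(1+\lambda)\frac{\psi(r')}{r'} .$$
This says that $v(r)\ge q\,v(r')$, and so $v(r')-v(r)\le(1-q)V(u)$. As $v$ increases on $(0,r_0)$, we obtain $\int_Jv'\,dr\le(1-q)V(u)$. Therefore
$$\int_{(0,r_0)\setminus J}v'\,dr\ge qV(u).$$
Integrating over $u$ and using (6), (7) and (8),
$$\frac q2\|p_y\|_{L^1}\le q\int_Xp_y^+\,dx\le\int_Bp_y^+\,dx\le(n+1)\|p_y\|_{L^1}\int_Bw\,dx .$$
Division by $(n+1)\|p_y\|_{L^1}$ finishes the proof. □

Step 2 is a standard change of density for finite-dimensional subspaces of $L^1$; compare [14].

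With $\lambda=1/(2n+1)$, Proposition 1 detects a relative deviation of order $1/n$ on a set of measure of order $1/n$. The corresponding orders in [2, Theorem 1] are $n^{-7.5}/\log(1+n/\varepsilon)$ and $n^{-3}/\log(1+n/\varepsilon)$. There the functions are 1-Lipschitz on a body of diameter at most one, and $\varepsilon$ is the gap between the minima. Removing the logarithms allows a rate in $N$ to be transferred without loss.

**Corollary 1.** Let $X\subset R^n$ be nonempty and convex, and let $\lambda\in(0,1)$. If

1. $\Phi:X\to R$ is convex and $\inf_X\Phi>0$,
2. $H(x)$, $x\in X$, are real random variables and $H$ has convex paths,

then
$$P\{\inf_XH<0\}\le K(n,\lambda)\,\sup_{x\in X}P\{|H(x)-\Phi(x)|>\lambda\Phi(x)\}.\tag{9}$$

**Proof.** The case of a one-point set is clear. Otherwise we work in the affine hull of $X$, since $K(n,\lambda)$ increases with $n$. A finite convex function has the same infimum over $X$ and over its relative interior, so we may take $X$ open. Then $H$ has continuous paths and is jointly measurable, and its infimum is measurable.

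If $X$ is bounded, Proposition 1 gives
$$\mathbf 1\{\inf_XH<0\}\le K(n,\lambda)\int_X\mathbf 1\{|H(x)-\Phi(x)|>\lambda\Phi(x)\}\,w(x)\,dx .$$
The density $w$ is not random, so Fubini's theorem yields (9). If $X$ is unbounded, apply this to its intersections with increasing open balls and pass to the limit. □

**Remark 1.** Any constant that can replace $K(n,\lambda)$ in (9) is at least
$$\max\Big\{n+1,\ \ e^{\lfloor\lambda(n+1)/e\rfloor},\ \ \Big(\frac\lambda{1-\lambda}\Big)^n\Big\}.$$
Hence $\log K(n,\lambda)$ is optimal up to an absolute factor, and $K(n,\lambda)$ is optimal up to a factor of two as $\lambda\to0$.

For the first bound, take the $n$-dimensional set $X=\{x\in R^{n+1}:\sum x_i=0\}$. Put $\Phi=1+\max_ix_i$ and $H=1+\max_{i\ne I}x_i$, with $I$ uniform. Then $\inf H=-\infty$, whereas $H(x)\neq\Phi(x)$ only if $I$ is the unique maximizing index.

For the other two, let $X$ be the probability simplex in $R^{n+1}$ and let $y\in X$ be random. For $t\in(0,1)$ put $\Phi=t$ and $H(x)=t-\min_{i:y_i>0}x_i/y_i$. Then $H(y)<0$, and the event on the right of (9) implies $\lambda ty\le x$ coordinatewise.

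- If $y$ is uniform on $X$, this confines $y$ to a simplex of relative volume $(1/(\lambda t)-1)^n$.
- If $y$ equals $1/k$ on a uniformly chosen set of $k$ coordinates, these must be among the at most $k/(\lambda t)$ indices with $x_i\ge\lambda t/k$. The probability is at most $(k/(\lambda t(n+1)))^k$.

Let $t\uparrow1$, and take $k=\lfloor\lambda(n+1)/e\rfloor$ when this is positive.

### 2.2 Empirical Estimates

We shall use the following assumptions.

- **A.1** Each $\xi^i$ has distribution function $F$. There are $A>0$ and $\theta\in(0,\infty]$ such that, for $i\ne j$ and Borel sets $B,B'$,
$$|P\{\xi^i\in B,\ \xi^j\in B'\}-P_F(B)P_F(B')|\le A|i-j|^{-\theta}.$$
The value $\theta=\infty$ stands for pairwise independence; then $1/\theta=0$ and $\gamma=1$ in (5).
- **A.2** There are $\alpha>1$ and $C>0$ with $P\{|\xi_j|>z\}\le Cz^{-\alpha}$ for all $z>0$ and $j=1,\dots,s$.
- **A.3** $\varphi(F)$ is finite, and $|g_0(x,z)-g_0(x,z')|\le L\|z-z'\|_1$ for all $x,z,z'$.
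- **A.4** $X$ is convex, and $g_0(\cdot,z)$ is convex for every $z$.

Assumption A.1 concerns pairs only, so it requires neither stationarity nor mixing of the sequence. Assumption A.2 follows from the density condition of [11].

Put $r_N=N^{-\beta^*}$, except in the two boundary cases $\theta=1$ and $\kappa=1/2$, where we put $r_N=N^{-\beta^*}\sqrt{\log(2N)}$. The letter $c$ denotes positive constants that do not depend on $N$ and may change from line to line.

Let $a(0)=1$, and for $k\ge1$ let $a(k)=\min\{1,Ak^{-\theta}\}$, with $a(k)=0$ if $\theta=\infty$. Rio's covariance inequality [17, Theorem 1.1] states that, under A.1, for bounded Borel $\psi$,
$$|\operatorname{Cov}(\psi(\xi^i),\psi(\xi^j))|\le4\int_0^{a(|i-j|)}Q(v)^2\,dv,\tag{10}$$
where $Q(v)=\inf\{z\ge0:P\{|\psi(\xi)|>z\}\le v\}$. The next assertion combines it with the usual truncation. For strongly mixing scalar sums, the exponent $(1-1/\alpha)\theta/(\theta+1)$ is known from the strong laws in [17].

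**Proposition 2.** Let $\alpha>1$ and $M>0$. If

1. A.1 holds,
2. $\psi$ is a Borel function with $P\{|\psi(\xi)|>z\}\le(M/z)^\alpha$ for all $z>0$,

then
$$\mathsf E\,|\mathsf E_{F^N}\psi-\mathsf E_F\psi|\le cMr_N,$$
where $c$ depends only on $\alpha,\theta,A$.

**Proof.** We may take $M=1$. Put $u=N^{-\gamma}$ and $\bar\psi=\psi\mathbf 1\{|\psi|\le u^{-1/\alpha}\}$. Then
$$\mathsf E_F|\psi-\bar\psi|\le\frac\alpha{\alpha-1}u^{1-1/\alpha}=\frac\alpha{\alpha-1}N^{-\kappa}.$$
It remains to show that $\operatorname{Var}(\mathsf E_{F^N}\bar\psi)\le cr_N^2$.

For $\bar\psi$ we have $Q(v)\le\max\{u,v\}^{-1/\alpha}$. For $v\in(0,1)$, at most $c\min\{N,v^{-1/\theta}\}$ indices $0\le k<N$ satisfy $a(k)>v$. So (10) gives
$$\operatorname{Var}(\mathsf E_{F^N}\bar\psi)\le\frac cN\int_0^1\min\{N,v^{-1/\theta}\}\max\{u,v\}^{-2/\alpha}\,dv.\tag{11}$$

If $\theta<1$, the right side is at most $cN^{-\theta}u^{-2/\alpha}=cu^{2-2/\alpha}=cN^{-2\kappa}$. If $\theta=1$, the same bound holds with an extra factor $\log(2N)$.

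If $\theta>1$, then $1/N=u^{1+1/\theta}$, and the right side of (11) is at most
$$cN^{-2\kappa}+\frac cN\int_u^1v^{-1/\theta-2/\alpha}\,dv .$$
The number $1/\theta+2/\alpha$ is less than, equal to or greater than $1$ according as $\kappa$ is greater than, equal to or less than $1/2$. The last term is accordingly at most $c/N$, $c\log(2N)/N$ or $cN^{-2\kappa}$. □

**Corollary 2.** If A.1, A.2 and A.3 hold, then
$$\sup_{x\in X}\mathsf E|\Delta_N(x)|\le c\,sLC^{1/\alpha}r_N,$$
where $c$ depends only on $\alpha,\theta,A$.

**Proof.** By A.2, $\mathsf E|\xi_j|\mathbf 1_B\le\frac\alpha{\alpha-1}C^{1/\alpha}P(B)^{1-1/\alpha}$ for every event $B$. Summing over $j$ with $B=\{\|\xi\|_1>z\}$ gives
$$P\{\|\xi\|_1>z\}\le\Big(\frac{\alpha s}{\alpha-1}\Big)^\alpha Cz^{-\alpha}.\tag{12}$$
Now apply Proposition 2 to $\psi=g_0(x,\cdot)-g_0(x,0)$. □

## 3 Main Results

The first theorem holds for every joint distribution of the observations.

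**Theorem 1.** Let $t>0$ and $\lambda\in(0,1)$, and let $\xi^1,\dots,\xi^N$ be arbitrary random vectors. If

1. $\varphi(F)$ and $\mathsf E_F|g_0(x,\xi)|$, $x\in X$, are finite,
2. A.4 holds,

then
$$P\{|\varphi(F^N)-\varphi(F)|>t\}\le\big(1+K(n,\lambda)\big)\sup_{x\in X}P\{|\Delta_N(x)|>\lambda(t+d(x))\}.$$
In particular, (4) holds.

**Proof.** Put $\Phi=t+d$ and $H=\Phi+\Delta_N$. Both functions are convex, $\inf\Phi=t$, and $\inf H=t+\varphi(F^N)-\varphi(F)$. Corollary 1 bounds $P\{\varphi(F^N)<\varphi(F)-t\}$ by $K(n,\lambda)$ times the supremum.

For the opposite deviation choose $x$ with $d(x)\le t(1-\lambda)/(1+\lambda)$. If $\varphi(F^N)>\varphi(F)+t$, then
$$\Delta_N(x)>t-d(x)\ge\lambda(t+d(x)).$$

Finally, for $\lambda=1/(2n+1)$ we have $1+K(n,\lambda)\le1+2e(n+1)\le6(n+1)$, which gives (4). □

Theorem 1 covers thin tails as well. If $P\{|\Delta_N(x)|>t\}\le2\exp(-Nt^2/\sigma^2)$ for all $x$ and $t>0$, then $\lambda=1/2$ gives an exponential bound and an error of order $\sigma\sqrt{n/N}$. We now turn to Pareto tails.

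**Theorem 2.** (i) If A.1, A.2, A.3 and A.4 hold, then for all $N$ and $t>0$
$$P\{|\varphi(F^N)-\varphi(F)|>t\}\le c\,n^2sLC^{1/\alpha}\,\frac{r_N}t,$$
where $c$ depends only on $\alpha,\theta,A$. Consequently (3) holds for every $\beta<\beta^*$.

(ii) Let $\alpha>1$, $\theta\in(0,\infty]$, $s=1$ and $g_0(x,z)=z$. There is $c>0$ such that, for all large $N$ and every estimator $T=T(\xi^1,\dots,\xi^N)$, some $F$ and some sample satisfying A.1 and A.2 with $A=1$, $C=2$ have
$$P\{|T-\varphi(F)|\ge cN^{-\beta^*}\}\ge\frac1{32}.$$

Thus $\beta^*$ is always the minimax exponent. Outside the two boundary cases, the empirical estimate attains the exact minimax order in $N$.

**Proof.** Part (i) follows from (4), Markov's inequality and Corollary 2.

For (ii), write $\xi=U^{-1/\alpha}$. Assumption A.2 holds with $C=2$ whenever $U$ has a density on $(0,1)$ bounded by $2$. Let $N$ be so large that $u=N^{-\gamma}\le1/2$. Let $F_0,F_1,F_2$ correspond to $U$ uniform on $(0,1)$, $(u,1)$ and $(0,u)$, respectively. Then $F_0=(1-u)F_1+uF_2$ and
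$$\varphi(F_0)-\varphi(F_1)=\frac\alpha{\alpha-1}\cdot\frac{u^{1-1/\alpha}-u}{1-u}\ge cN^{-\kappa}.\tag{13}$$
Let $Q_1$ be the law of an independent sample from $F_1$. We construct an admissible sample with marginals $F_0$ whose law $Q_0$ satisfies $Q_0\ge Q_1/16$.

*The case $\theta\le1$.* Toss one fair coin and, according to the result, draw the whole sample independently from $F_1$ or from $2F_0-F_1$. The latter is a distribution function because $u\le1/2$. The left side in A.1 equals
$$|(P_{F_1}-P_{F_0})(B)|\cdot|(P_{F_1}-P_{F_0})(B')|\le u^2=N^{-\theta},$$
and $Q_0\ge Q_1/2$.

*The case $\theta>1$.* Divide the indices into consecutive blocks of length $\lceil N^{1-\gamma}\rceil$, the last possibly shorter. Independently for each block, choose $F_1$ with probability $1-u$ and $F_2$ otherwise, and fill the block with independent draws from the chosen law.

For $\theta=\infty$ this is an independent sample. For finite $\theta$, distinct indices in one block satisfy $|i-j|\le N^{1/(\theta+1)}$, so the left side in A.1 is at most $u\le|i-j|^{-\theta}$. There are at most $2/u$ blocks, whence $Q_0\ge(1-u)^{2/u}Q_1\ge Q_1/16$.

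For every outcome, $T$ misses at least one of $\varphi(F_0)$, $\varphi(F_1)$ by at least half the difference (13). The two error probabilities therefore sum to at least $1/16$. This proves (ii) when $\kappa\le1/2$.

When $\kappa>1/2$, compare independent samples from $F_0$ and from the law in which $U$ has density $1\pm N^{-1/2}$ on the two halves of $(0,1)$. The means differ by $cN^{-1/2}$. The $\chi^2$ divergence of the two sample laws is $(1+1/N)^N-1\le e-1$, so their total variation distance is at most $\sqrt{e-1}/2<2/3$. The two error probabilities then sum to at least $1/3$. □

The next theorem shows what remains without convexity. Its upper bound adapts the dyadic method of [6] and [7]. The independent case is known from [7], and the stationary case with $s=1$ is treated in [4]. The lower bound rests on the volume argument of [6].

**Theorem 3.** Put $\bar\theta=\min\{\theta,1\}$.

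(i) If A.1, A.2 and A.3 hold, then (3) holds for every $\beta<\min\{\beta^*,\bar\theta/s\}$.

(ii) Let $F$ be uniform on $[0,1]^s$ and $X=[0,1]$. There is a uniformly continuous $g_0$ satisfying A.3 with $L=1$ such that
$$\varphi(F)-\varphi(F^N)\ge\tfrac14(2D)^{-1/s}$$
whenever the sample has at most $D$ distinct points. For each $N$, some sample satisfying A.1 with $A=1$ has at most $D=\lceil N^{\bar\theta}\rceil$ distinct points.

**Proof.** (i) We may assume $\beta>0$. By decreasing $\theta$ slightly if necessary, we may also assume $\theta\ne1$.

Let $I_k=[-2^k,2^k)^s$, $B_0=I_0$ and $B_k=I_k\setminus I_{k-1}$ for $k\ge1$. By (12), $\pi_k:=P_F(B_k)\le c2^{-k\alpha}$. Let $\mathcal P_{k,l}$ be the partition of $B_k$ induced by the $2^{ls}$ congruent subcubes of $I_k$.

Choose a point in each nonempty cell. Telescoping the values at these points writes any 1-Lipschitz function vanishing at $0$ as $\sum_{k,l\ge0}\sum_{B\in\mathcal P_{k,l}}b_{k,l,B}\mathbf 1_B$ with $|b_{k,l,B}|\le c2^{k-l}$. Hence
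$$\mathsf E|\varphi(F^N)-\varphi(F)|\le c\sum_{k,l\ge0}2^{k-l}S_{k,l},\qquad S_{k,l}=\mathsf E\sum_{B\in\mathcal P_{k,l}}|P_{F^N}(B)-P_F(B)|.\tag{14}$$

Apply (10) to $\sum_{B\in\mathcal P_{k,l}}\pm\mathbf 1_B$ and average over the signs. This gives
$$\sum_{B\in\mathcal P_{k,l}}\operatorname{Var}P_{F^N}(B)\le\sigma_k^2:=\frac8N\sum_{j=0}^{N-1}\min\{\pi_k,a(j)\}.$$
Here $\sigma_k^2\le c\pi_k^{1-1/\theta}/N$ if $\theta>1$, and $\sigma_k^2\le cN^{-\theta}$ if $\theta<1$.

We have $S_{k,l}\le2\pi_k$ and, by the Cauchy–Schwarz inequality, $S_{k,l}\le2^{ls/2}\sigma_k$. The geometric mean of these bounds, with weight $2\beta/\bar\theta<1$ on the second, yields
$$S_{k,l}\le c\,2^{ls\beta/\bar\theta}\,\pi_k^{1-\beta/\gamma}\,N^{-\beta}.$$
Since $s\beta<\bar\theta$ and $\alpha(1-\beta/\gamma)>1$, the series in (14) is $O(N^{-\beta})$. Using this with a slightly larger $\beta$ proves (3).

(ii) Let $\mathcal L$ be the set of 1-Lipschitz functions on $[0,1]^s$ with integral zero. It is convex, and it is compact in the uniform norm. Like every nonempty compact metric space, it is a continuous image of the Cantor set. Affine interpolation across the gaps gives a continuous surjection $x\mapsto g_0(x,\cdot)$ from $[0,1]$ onto $\mathcal L$. Extend $g_0$ to $z\in R^s$ by coordinatewise projection onto the cube. Then $g_0$ is uniformly continuous and 1-Lipschitz in $z$, and $\varphi(F)=0$.

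Let $\delta(z)=\min_i\|z-\xi^i\|_1$. Since $\delta-\mathsf E_F\delta\in\mathcal L$, we have $\varphi(F^N)\le-\mathsf E_F\delta$. For $\rho=\frac12(2D)^{-1/s}$, the set $\{\delta\le\rho\}$ has volume at most $D(2\rho)^s=1/2$. Thus $\mathsf E_F\delta\ge\rho/2$.

For $\theta\ge1$ take an independent sample. For $\theta<1$, draw $D$ independent points from $F$ and then sample among them uniformly with replacement. The left side in A.1 is at most $1/D\le N^{-\theta}$. □

**Remark 2.** By Theorems 2(ii) and 3(ii), the worst-case exponent in Theorem 3(i) cannot be increased.

The independent example in Theorem 3(ii) satisfies the hypotheses of [11, Theorem 2] for every $\alpha$. Yet (3) fails for $1/s<\beta<1/2$, so that theorem is false as stated for $s\ge3$. The cause is [11, Proposition 1], which bounds the change of the optimal value by distances between marginals, although equal marginals need not give equal optimal values.

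**Remark 3.** Theorem 2 cannot be obtained by bounding $\sup_x|\Delta_N(x)|$. Place the objective of Theorem 3(ii) on the arc $\{(x,x^2):0\le x\le1\}$, and take its convex envelope on the convex hull of the arc. The envelope is 1-Lipschitz in $z$ and keeps its values on the arc, whose points are extreme. So A.3 and A.4 hold with $n=2$, while $\sup_x|\Delta_N(x)|\ge\frac14(2N)^{-1/s}$.

Corollary 1 measures deviations relative to $\Phi$, so decisions far from the optimum carry little weight. This gives finer information when the solution is unique. For independent data with finite variance and objectives Lipschitz in $x$, the expansion below is due to Shapiro [18].

**Theorem 4.** Let $x^*\in\mathcal X(F)$. If

1. A.1, A.2, A.3 and A.4 hold,
2. $\inf\{d(x):x\in X,\ \|x-x^*\|_2\ge\delta\}>0$ for every $\delta>0$,
3. $|g_0(x,z)-g_0(x^*,z)|\le m(\|x-x^*\|_2)(1+\|z\|_1)$ for all $x,z$, where $m$ is nondecreasing and $m(0+)=0$,

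then
$$\varphi(F^N)-\varphi(F)=\Delta_N(x^*)+o_P(r_N).$$
If, moreover,

4. $m(\delta)=M\delta$ and $d(x)\ge b\|x-x^*\|_2^2$ on $X$, for some $M,b>0$,

then the remainder is $O_P(r_N^2)$, and every measurable choice $x_N\in\mathcal X(F^N)$ satisfies $\|x_N-x^*\|_2=O_P(r_N)$.

**Proof.** The function $h=d+\Delta_N-\Delta_N(x^*)$ is convex and $h(x^*)=0$. The remainder in the expansion equals $\inf h\le0$. Proposition 2, (12) and Corollary 2 give
$$\mathsf E|h(x)-d(x)|\le cr_N\min\{1,m(\|x-x^*\|_2)\}.\tag{15}$$
Apply Corollary 1 with $\Phi=t+d$, $H=t+h$ and $\lambda=1/2$. By Markov's inequality,
$$P\{\inf h<-t\}\le cr_N\sup_{x\in X}\frac{\min\{1,m(\|x-x^*\|_2)\}}{t+d(x)}.\tag{16}$$
Take $t=\varepsilon r_N$, and treat $\|x-x^*\|_2<\delta$ and $\|x-x^*\|_2\ge\delta$ separately. By assumption 2, the upper limit of the right side as $N\to\infty$ is at most $cm(\delta)/\varepsilon$. Letting $\delta\to0$ proves the expansion.

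Under assumption 4, the right side of (16) is at most $cr_N/\sqrt t$. Hence $\inf h=O_P(r_N^2)$.

For the solutions, let $\rho>0$ and let $u$ be one of the $2n$ signed coordinate vectors. Put
$$\ell(x)=b\rho^2-b\rho\langle u,x-x^*\rangle,\qquad\Phi=d+\ell,\qquad H=h+\ell .$$
Then
$$\Phi(x)\ge\frac b2\big(\rho^2+\|x-x^*\|_2^2\big)\ge b\rho\|x-x^*\|_2 .$$
Since $h(x_N)\le0$, the inequality $\langle u,x_N-x^*\rangle>\rho$ implies $H(x_N)<0$. By Corollary 1 and (15), this has probability at most $cr_N/\rho$. Summing over $u$ completes the proof. □

In particular, under assumptions 1–3, every limit law of $\Delta_N(x^*)/r_N$, whether normal, stable or of another type, is also the limit law of $(\varphi(F^N)-\varphi(F))/r_N$.

## 4 Conclusion

For a convex one-stage problem, a deviation bound valid at each fixed decision carries over to the optimal value, whatever the dependence in the data. For objectives Lipschitz in the random vector, with Pareto tails and polynomially decaying pairwise dependence, this gives the minimax exponent $\beta^*$ in all dimensions. Without convexity, the worst-case exponent of the empirical estimate is $\min\{\beta^*,\min\{\theta,1\}/s\}$.

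We have not determined the best power of $n$ in Theorem 2, nor the exact logarithmic factors in its two boundary cases.
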